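\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dH}{d_{\mathbb{H}}}

\title{Near-Linear-Time Hyperbolic Gaussian Blurring Mean Shift:\\ Approximate Fr\'echet Updates in Every Dimension\\ at Fixed Curvature and Bandwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian Blurring Mean Shift clusters data by repeatedly averaging over all pairs of points. In high-dimensional Euclidean space, known accelerations still pay a power of the sample size $N$ for each point. We show that negative curvature removes this cost. For arbitrary data in $p$-dimensional hyperbolic space of curvature $-\kappa$, with bandwidth $\sigma$, a randomized algorithm computes all $N$ Fr\'echet-mean updates to within $\varepsilon\sigma$, with high probability, in
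\[
O_\eta\big(e^{(1+\eta)/(2\kappa\sigma^2)}\,\varepsilon^{-2}Np\log^7N\big)
\]
expected operations, for any $\eta>0$. The M\"obius-mean update of HypeGBMS is obtained with an extra factor exponential in the radius of the data. Among data-independent bucket schemes that work in all dimensions, the exponent $1/(2\kappa\sigma^2)$ is asymptotically optimal when $\log\log N\ll1/(\kappa\sigma^2)\ll\log N$. In the same class, flat space forces an overhead of $N^{0.15}$, and no hyperbolic kernel $e^{-d^q}$ with $q>2$ admits polylogarithmic overhead.
\end{abstract}

\section{Introduction}

Clustering by mode seeking needs neither the number of clusters nor a model for their shapes. Its oldest form is the \textbf{Blurring Mean Shift} \cite{fukunaga,cheng}, which moves every observation to a weighted mean of the sample and then repeats. With Gaussian weights it is known as \textbf{GBMS} \cite{carreira}. Its main drawback is cost, since each iteration visits all $N^2$ pairs of points.

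Pratihar, Seal, Das and Chattopadhyay \cite{source} recently carried GBMS to \textbf{hyperbolic space} in order to cluster hierarchical data. Their algorithm, \textbf{HypeGBMS}, takes $O(N^2p)$ operations per iteration in dimension $p$. They leave scalable variants as an open direction and suggest search trees, the Nystr\"om method and random features. There are reasons to expect the hyperbolic problem to be harder than the Euclidean one. Balls have exponential volume, and the Gaussian kernel is in general no longer positive definite \cite{feragen}. Moreover, a row of the kernel matrix may sum to about one, so a constant additive error in the entries is useless. Even in flat space, the method of \cite{ckns} needs $N^{1.173+o(1)}$ operations to estimate the row sums.

We show that curvature helps. In the half-space model, hyperbolic distance grows only logarithmically with horizontal distance. The Gaussian kernel therefore decays slowly enough that coarse distance information suffices to sample from it. It also decays fast enough that long-range interactions need only a very sparse subsample of the data. Each point of this subsample can be written into many hash buckets, so that a query has to read only a few. For the Gaussian kernel these effects balance at every distance, and the overhead that remains depends on $\kappa\sigma^2$ alone, up to logarithms.

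\medskip\noindent\textbf{Contributions.} Let $A=1/(2\kappa\sigma^2)$ and fix $\eta>0$.
\begin{enumerate}
\item We draw $m$ independent samples from each row of the normalized kernel matrix in total expected time $O_\eta(e^{(1+\eta)A}Np(m+\log N)\log^5N)$. The samples are exact outside an event of probability $2N^{-2}$, and nothing is assumed about the data (Theorem~\ref{thm:sampler}).
\item For bounded $A$ and fixed accuracy, this gives near-linear-time approximations of all kernel density values at the data, of all Fr\'echet-mean updates, and of any fixed number of Fr\'echet iterations. The M\"obius-mean update costs an extra factor exponential in the radius of the data (Theorem~\ref{thm:update}).
\item Among data-independent bucket schemes that work in all dimensions, the optimal overhead is $e^{(1+o(1))A}$ when $\log\log N\ll A\ll\log N$. In this class, polylogarithmic overhead is impossible for the Euclidean Gaussian kernel and for hyperbolic kernels $e^{-d^q}$ with $q>2$ (Theorem~\ref{thm:lower}).
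\end{enumerate}
In summary, the price of high dimension is essentially $e^A$, the reciprocal of the kernel value at one curvature radius $1/\sqrt\kappa$. The lower bounds concern only the stated class of schemes, and are not lower bounds for arbitrary algorithms.

\section{Related Works}

Fast Gaussian summation goes back to Greengard and Strain \cite{fgt}, whose cost is exponential in the dimension. Georgescu et al.\ \cite{georgescu} applied locality-sensitive hashing to mean shift. Charikar and Siminelakis \cite{hbe} gave worst-case guarantees for hashing-based density estimation, and Charikar et al.\ \cite{ckns} obtained the exponent quoted above. We use their idea of subsampling each distance level at the rate of its kernel value and recovering the sampled points by hashing. Bakshi et al.\ \cite{bakshi} reduced neighbor sampling in kernel graphs to density estimation.

The closest results concern \emph{smooth} Euclidean kernels, which decay at most like a power $t$ of the distance. Backurs et al.\ \cite{bcis} achieve overhead $2^{O(t)}$, up to logarithms; see also \cite{ckw}. On a horosphere, the hyperbolic Gaussian kernel is not smooth for any fixed $t$. Its decay exponent reaches order $\sqrt{A\log N}$ in the relevant range, where $2^t$ is not polylogarithmic. We avoid this loss with \emph{asymmetric} filters, which trade storage for query time \cite{christiani,alrw}. A loss of $N^{o(1)}$, usual in that literature, would be too large here, and we must control collisions at all distances. We therefore build a filter for the purpose, from the projection and quantization ideas of \cite{datar,ai}.

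In hyperbolic space, Benjamini and Makarychev \cite{bm} reduced dimension by projecting the horizontal coordinate of the half-space model. Wu and Charikar \cite{wu} reduced nearest-neighbor search to Euclidean search within shells, and Deng et al.\ \cite{deng} constructed locality-sensitive hash families. Our layers follow the first two of these ideas. To our knowledge, no earlier algorithm for hyperbolic Gaussian sums with relative error has a worst-case cost near-linear in $N$ and polynomial in $p$.

Our lower bound compares a noise operator at two times, as O'Donnell, Wu and Zhou \cite{owz} did for symmetric hashing. The tool is the classical entropy interpolation along the heat flow \cite{bgl}; Sa\u{g}lam \cite{saglam} proved related inequalities in discrete time.

\section{Preliminaries}

Throughout, $N\ge3$, $p\ge2$ and $L=\lceil\log N\rceil$. Arithmetic, elementary functions, rounding, and uniform or Gaussian draws have unit cost. A hash-table operation has expected cost proportional to the length of its key. Implied constants may depend on a parameter $\eta\in(0,1]$, but never on $N$, $p$, $\kappa$, $\sigma$ or the data.

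\subsection{Hyperbolic space}

Let $\dH$ be the distance in curvature $-\kappa<0$. The rescaled distance $d=\sqrt\kappa\,\dH$ has curvature $-1$, and the Gaussian kernel is
\[
K(x,y)=e^{-\dH^2(x,y)/(2\sigma^2)}=e^{-Ad^2(x,y)},\qquad A=\frac1{2\kappa\sigma^2}.
\]
In the \textbf{half-space model}, points are pairs $(u,h)\in\R^{p-1}\times(0,\infty)$, and
\begin{equation}\label{eq:dist}
\sinh^2\frac{d((u,h),(u',h'))}2=\sinh^2\frac{\log(h/h')}2+\frac{\|u-u'\|^2}{4hh'}.
\end{equation}
A point is converted to or from the Poincar\'e ball in $O(p)$ operations.

\begin{lemma}[Horizontal dilation]\label{lem:dilate}
If the heights are fixed and $\|u-u'\|$ is multiplied by $e^\tau$, $\tau\ge0$, then $d$ increases by at most $2\tau$.
\end{lemma}
\begin{proof}
By \eqref{eq:dist}, $\sinh(d/2)$ is multiplied by at most $e^\tau$, and $e^\tau\sinh(d/2)\le\sinh(d/2+\tau)$.
\end{proof}

\subsection{Gyrovector spaces and weighted means}

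In the unit Poincar\'e ball, M\"obius addition and scalar multiplication are
\[
x\oplus y=\frac{(1+2\langle x,y\rangle+\|y\|^2)x+(1-\|x\|^2)y}{1+2\langle x,y\rangle+\|x\|^2\|y\|^2},\qquad
t\otimes x=\tanh(t\tanh^{-1}\|x\|)\frac{x}{\|x\|},
\]
with $t\otimes0=0$. For data $x_1,\dots,x_N$ and a probability vector $w$, the \textbf{Fr\'echet mean} and the \textbf{M\"obius mean} are
\[
\bar x_F(w)=\arg\min_z\sum_jw_j\dH^2(z,x_j),\qquad \bar x_M(w)=\bigoplus_{j=1}^Nw_j\otimes x_j .
\]
Since $\oplus$ is not associative, we evaluate the sum from left to right. Put
\[
K_{ij}=K(x_i,x_j),\qquad S_i=\sum_jK_{ij}\ge1,\qquad \bar w_{ij}=K_{ij}/S_i .
\]
One iteration replaces each $x_i$ by a mean with weights $\bar w_i=(\bar w_{ij})_j$. HypeGBMS uses $\bar x_M(\bar w_i)$, which \cite{source} treats as a substitute for the intrinsic update $\bar x_F(\bar w_i)$.

\section{S-HypeGBMS: the proposed method}\label{sec:method}

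\emph{Sampled HypeGBMS} (S-HypeGBMS) draws $m$ indices from each $\bar w_i$ without forming the kernel matrix. Its building block is a Euclidean filter.

\begin{proposition}\label{prop:filter}
For each $\eta\in(0,1]$ there is $C\ge1$ with the following property. Let $A,s,\tau_*>0$ and $B=1+A+As^2+A\tau_*$. There is a random filter that assigns to every $u\in\R^{p-1}$ a key $z(u)$ and a finite set of keys $Z(u)\ni z(u)$, such that:
\begin{enumerate}[label=(\alph*)]
\item $\PP(z(u)\in Z(u'))\ge C^{-1}e^{-(1+\eta)A}$ if $\|u-u'\|\le1$;
\item $\PP(z(u)\in Z(u'))\le Ce^{-4A\tau(s+\tau)}$ if $\|u-u'\|\ge e^\tau$ and $0\le\tau\le\tau_*$;
\item $\E|Z(u)|\le CBe^{As^2+\eta A}$;
\item keys have length $O(B)$. Drawing the filter, computing $z(u)$ and testing $z(u)\in Z(u')$ take time $O(Bp)$. Listing $Z(u)$ takes time $O(B(p+|Z(u)|))$.
\end{enumerate}
\end{proposition}
The proof is in Appendix~\ref{app:filter}.

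\medskip\noindent\textbf{Remark.} The filter will serve pairs at hyperbolic distance about $s$, for which the data are subsampled at rate about $e^{-As^2}$. This rate cancels the large factor in (c). Multiplied by (b), it gives $e^{-A(s+2\tau)^2}$, which is what Lemma~\ref{lem:dilate} requires. The loss in (a) does not depend on $s$.

\medskip
If $A\ge\log N$, we compute all weights directly, which meets the time bounds below. So assume $A<\log N$, and set
\[
D=\sqrt{L/A},\qquad \omega=D/L,\qquad R=\lceil5CLe^{(1+\eta)A}\rceil .
\]
Thus $A\omega^2=1/L$, and $K\le1/N$ beyond distance $D$.

\medskip\noindent\textbf{Step 1: Layers and levels.}
The \emph{layer} of $x=(u,h)$ is $\alpha=\lfloor\omega^{-1}\log h\rfloor$. Let $\tilde d$ denote the distance after each height is rounded down to $e^{\omega\alpha}$, so that $|\tilde d-d|\le2\omega$. The \emph{levels} are $l=1,\dots,L+3$, with rates
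\[
\lambda_l=\exp\big(-(l-3)_+^2/L\big).
\]
For $|\alpha-\beta|<l$, let $r_{\alpha\beta l}>0$ be the horizontal distance at which points of layers $\alpha$ and $\beta$ have $\tilde d=l\omega$. It is given explicitly by \eqref{eq:dist}. For each level draw $R$ independent filters $(z_{lk},Z_{lk})$, $1\le k\le R$, with $s=l\omega$ and $\tau_*=D/2$. All of them have $B=O(L)$.

We say that $x=(u,h)$ in layer $\alpha$ \emph{meets} $y=(u',h')$ in layer $\beta$ at $(l,k)$ if
\[
|\alpha-\beta|<l\quad\text{and}\quad z_{lk}(u/r_{\alpha\beta l})\in Z_{lk}(u'/r_{\alpha\beta l}).
\]

\noindent\textbf{Step 2: Writing tickets.}
A data point $x_j=(u_j,h_j)$ in layer $\beta$ owns a Poisson clock of rate $\lambda_l$ for every triple $(l,k,\alpha)$ with $|\alpha-\beta|<l$. When this clock rings at time $t$, the \emph{ticket} $(t,j)$ is appended to all the buckets
\[
(l,k,\alpha,\beta,z),\qquad z\in Z_{lk}(u_j/r_{\alpha\beta l}).
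\]
The point also owns a \emph{common} clock of rate $1/N$, whose tickets go to a single common bucket. The clocks are independent of each other and of the filters. We simulate them in time order with a heap, so every bucket is sorted.

\medskip\noindent\textbf{Step 3: Reading tickets.}
The point $x_i$ in layer $\alpha$ opens the common bucket and the $O(L^2R)$ buckets
\[
\big(l,k,\alpha,\beta,z_{lk}(u_i/r_{\alpha\beta l})\big),\qquad |\alpha-\beta|<l .
\]
It reads their tickets in time order, again with a heap. For each $j$, at most one clock of $x_j$ is \emph{designated} for row $i$:
\begin{itemize}
\item If $d(x_i,x_j)>D$, it is the common clock.
\item Otherwise it is $(l_{ij},k_{ij},\alpha)$. Here $l_{ij}=\lfloor\tilde d(x_i,x_j)/\omega\rfloor+1$, and $k_{ij}$ is the least $k$, if any, such that $x_i$ meets $x_j$ at $(l_{ij},k)$.
\end{itemize}
These quantities are computed only when a ticket of $x_j$ is read, and $k_{ij}$ only for tickets of level $l_{ij}$, by testing $k=1,2,\dots$ in turn. A ticket from a designated clock of rate $\lambda$ is \emph{accepted} with probability $K_{ij}/\lambda$, using a fresh coin. All other tickets are rejected. The labels $j$ of the accepted tickets are the samples for row $i$.

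\medskip\noindent\textbf{Step 4: Averaging.}
The new position of $x_i$ is computed from its samples, as described in Section~\ref{sec:approx}. Each iteration uses fresh randomness.

\section{Stopping Criteria for S-HypeGBMS}

The clocks are run until time $H=2m+24L$. Row $i$ stops at the time $T_i$ of its $m$th acceptance, or at $H$ if that comes first. We now show that the resulting samples have the correct law.

\begin{lemma}\label{lem:pair}
Fix two points $x,y$.
\begin{enumerate}[label=(\roman*)]
\item Let $d(x,y)\le D$ and $l=\lfloor\tilde d(x,y)/\omega\rfloor+1$. Then $l\le L+3$ and $K(x,y)\le\lambda_l\le e^{10}K(x,y)$. With probability at least $1-N^{-5}$, $x$ meets $y$ at $(l,k)$ for some $k$.
\item For all $l,k$, we have $\lambda_l\,\PP(x\text{ meets }y\text{ at }(l,k))=O(K(x,y)+1/N)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We repeatedly use $t^2-(t-c)_+^2\le2ct$ for $t,c\ge0$.

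(i) Put $t=d/\omega\le L$. Then $l-3\le t\le l+2$ and $K=e^{-t^2/L}$, which gives the bounds on $l$ and $\lambda_l$. Also $|\alpha-\beta|\omega\le\tilde d<l\omega$, so $|\alpha-\beta|<l$ and $\|u-u'\|<r_{\alpha\beta l}$. By Proposition~\ref{prop:filter}(a), all $R$ filters fail with probability at most $e^{-5L}$.

(ii) We may assume $|\alpha-\beta|<l$. Since $6l\le15L$,
\begin{equation}\label{eq:rate}
\lambda_l\le e^{15}e^{-A(l\omega)^2}.
\end{equation}
Let $\tau=\min\{\log_+(\|u-u'\|/r_{\alpha\beta l}),D/2\}$. By Proposition~\ref{prop:filter}(b), whose conclusion is trivial when $\tau=0$,
\[
\lambda_l\,\PP(x\text{ meets }y\text{ at }(l,k))\le Ce^{15}e^{-A(l\omega+2\tau)^2}.
\]
If $\tau<D/2$, Lemma~\ref{lem:dilate} gives $\tilde d\le l\omega+2\tau$. In all cases, therefore, $l\omega+2\tau\ge\min\{d,D\}-2\omega$. As $AD\omega=1$, the last exponential is at most $e^4e^{-A\min\{d,D\}^2}\le e^4(K+1/N)$.
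\end{proof}

\begin{lemma}[Exactness]\label{lem:exact}
Outside an event of probability $2N^{-2}$, the outputs of all rows agree with ideal outputs that have the following law. For each fixed $i$, the $m$ samples are independent with distribution $\bar w_i$, and $S_iT_i$ has the $\mathrm{Gamma}(m,1)$ distribution.
\end{lemma}
\begin{proof}
Let $\mathcal G_i$ be the event that every $x_j$ has a designated clock for row $i$. It depends only on the filters, and $\PP(\mathcal G_i^c)\le N^{-4}$ by Lemma~\ref{lem:pair}(i). Condition on filters in $\mathcal G_i$ and let the clocks run forever. By Poisson thinning, the accepted tickets with labels $j=1,\dots,N$ form independent Poisson processes of rates $K_{ij}$. Their union has rate $S_i$ and independent labels of law $\bar w_i$. This defines the ideal output on $\mathcal G_i$; on $\mathcal G_i^c$ we draw it afresh.

Since $S_i\ge1$ and $m\le H/2$, the Chernoff bound gives $\PP(T_i>H\mid\mathcal G_i)\le e^{-H/8}\le N^{-3}$. A union bound over $i$ completes the proof.
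\end{proof}
Different rows share clocks, and we do not claim that they are independent.

\section{Computational Complexity Analysis of S-HypeGBMS}

\begin{theorem}[Near-linear sampling]\label{thm:sampler}
Fix $\eta\in(0,1]$. For all $\kappa,\sigma>0$, all $m\ge1$ and any $N$ points in $p$-dimensional hyperbolic space of curvature $-\kappa$, one can draw $m$ samples from each row $\bar w_i$, exact in the sense of Lemma~\ref{lem:exact}, in total expected time
\[
O_\eta\Big(\exp\Big(\frac{1+\eta}{2\kappa\sigma^2}\Big)\,Np\,(m+\log N)\log^5N\Big).
\]
\end{theorem}
\begin{proof}
\textbf{Filters and keys.} Drawing the filters, initializing the heaps and computing the keys of Step~3 cost $O(NL^3Rp)$.

\smallskip\noindent\textbf{Writing.} There are $O(NL^2R)$ clocks. A clock of level $l$ rings $H\lambda_l$ times on average. By Proposition~\ref{prop:filter}(c,d) and \eqref{eq:rate}, its expected cost is
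\[
H\lambda_l\cdot O\big(L(p+Le^{A(l\omega)^2+\eta A})\big)=O(HL^2p\,e^{\eta A}).
\]
The common clocks cost less. The total is $O(NHL^4Rp\,e^{\eta A})$.

\smallskip\noindent\textbf{Reading.} Fix $i$ and condition on the filters. The tickets offered to row $i$ form a Poisson process, and the cost of a ticket is bounded by a number determined by its clock. Let $c_i$ be the resulting cost per unit time. By Wald's identity, the expected cost of the row is at most $c_i$ times its expected stopping time. The latter is at most $m/S_i$ on $\mathcal G_i$. It is always at most $m$, because $x_i$ meets itself at $(1,1)$.

Each ticket costs $O(L+p)$ for the heap and the distance. By Lemma~\ref{lem:pair}(ii), the contribution of these costs to $\E c_i$ is
\[
O\Big((L+p)LR\sum_j(K_{ij}+1/N)\Big)=O(L^2Rp\,S_i).
\]
A ticket of $x_j$ at level $l_{ij}$ costs a further $O(Lp\,k_{ij})$. Let $\pi_{ij}$ be the probability of meeting in one filter of this level, and let $n_{ij}$ be the number of filters in which this happens. Set $k_{ij}=0$ if $n_{ij}=0$. The filters after the first success are independent of it, so
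\[
\E[n_{ij}k_{ij}]\le(1+R\pi_{ij})\,\E k_{ij}\le(1+R\pi_{ij})\min\{R,1/\pi_{ij}\}\le2R .
\]
Since $\lambda_{l_{ij}}\le e^{10}K_{ij}$, these tests add $O(LRp\,S_i)$ to $\E c_i$. Hence the expected cost incurred on $\mathcal G_i$ is at most $(m/S_i)\E c_i=O(mL^2Rp)$.

We always have $c_i=O(NL^2R^2p)$, and $R=O(LN^2)$ because $A<\log N$. As $\PP(\mathcal G_i^c)\le N^{-4}$, the expected cost incurred on $\mathcal G_i^c$ is also $O(mL^2Rp)$.

\smallskip
Altogether the expected time is $O(e^{(1+2\eta)A}Np(m+L)L^5)$. Running the algorithm with $\eta/2$ in place of $\eta$ proves the theorem.
\end{proof}

The last stage of HypeGBMS extracts the connected components of the graph that joins points within distance $\delta$. It can be carried out by standard hashing if the threshold is relaxed.

\begin{proposition}\label{prop:components}
Let $0<\delta\le1/\sqrt\kappa$. In expected time $O(Np\log^2N)$ one can compute a partition that, with probability at least $1-1/N$, is no finer than the components at threshold $\delta$ and no coarser than the components at threshold $O(\delta\log N)$.
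\end{proposition}
The proof is in Appendix~\ref{app:components}.

\section{Approximation Analysis of S-HypeGBMS}\label{sec:approx}

We use two results of Sturm \cite{sturm}, valid in any Hadamard space.
\begin{itemize}
\item Let $Y_1,Y_2,\dots$ be independent copies of a square-integrable $Y$ with Fr\'echet mean $\bar y$. Put $M_1=Y_1$, and obtain $M_k$ by moving from $M_{k-1}$ a fraction $1/k$ of the way to $Y_k$. This \emph{inductive mean} satisfies $\E\dH^2(M_k,\bar y)\le\E\dH^2(Y,\bar y)/k$ (Theorem~4.7 and its proof).
\item The Fr\'echet mean is $1$-Lipschitz for the Wasserstein distance $W_1$ (Theorem~6.3).
\end{itemize}

\begin{lemma}\label{lem:spread}
For every $i$, $\sum_j\bar w_{ij}\dH^2(x_i,x_j)\le2\sigma^2\log N$. The map $(x_i)_i\mapsto(\bar x_F(\bar w_i))_i$ is $(1+4\log N)$-Lipschitz for the metric $\max_i\dH(x_i,x_i')$.
\end{lemma}
\begin{proof}
Since $\bar w_{ij}\le K_{ij}$, the sum is at most $2\sigma^2\sum_j\bar w_{ij}\log(1/\bar w_{ij})\le2\sigma^2\log N$.

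Now move all points along geodesics at speed at most one. The derivative $g_j$ of $\log K_{ij}$ satisfies $|g_j|\le2\dH(x_i,x_j)/\sigma^2$. For a $1$-Lipschitz function $\varphi$, at almost every time,
\[
\Big|\frac{d}{dt}\sum_j\bar w_{ij}\varphi(x_j)\Big|
\le1+\big|\mathrm{Cov}_{j\sim\bar w_i}(g_j,\varphi(x_j)-\varphi(x_i))\big|\le1+4\log N,
\]
by Cauchy--Schwarz and the first claim. Kantorovich duality and Sturm's contraction property finish the proof.
\end{proof}

\begin{proposition}\label{prop:mobius}
Suppose $d(0,x_j)\le\varrho$ for all $j$. Let $\hat w$ be the empirical distribution of $k$ independent samples from $w$. Then $\E d^2(\bar x_M(\hat w),\bar x_M(w))\le e^{C_0(1+\varrho)}/k$, where $C_0$ is an absolute constant.
\end{proposition}
The proof is in Appendix~\ref{app:mobius}.

\begin{theorem}[Near-linear mean shift]\label{thm:update}
Let $\eta,\varepsilon\in(0,1]$, let the data be arbitrary, and put
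\[
\mathcal T=\exp\Big(\frac{1+\eta}{2\kappa\sigma^2}\Big)\,\varepsilon^{-2}Np\log^7N .
\]
Each of the following can be computed, simultaneously for all $i$ and with probability at least $1-1/N$:
\begin{enumerate}[label=(\roman*)]
\item $S_i$ to relative error $\varepsilon$, in expected time $O_\eta(\mathcal T)$;
\item $\bar x_F(\bar w_i)$ to within $\dH$-distance $\varepsilon\sigma$, in expected time $O_\eta(\mathcal T)$;
\item $\bar x_M(\bar w_i)$ to within $\dH$-distance $\varepsilon\sigma$, in expected time $O_\eta(e^{C_0\varrho}\mathcal T)$, where $\varrho=\sqrt\kappa\max_j\dH(0,x_j)$.
\end{enumerate}
Moreover, with probability at least $1-T/N$, the first $T$ exact Fr\'echet iterates of all points can be computed to within $\varepsilon\sigma$ in expected time $O_\eta(T(2+4\log N)^{2T-2}\mathcal T)$.
\end{theorem}
\begin{proof}
In each case we make the ideal output of a row fail with probability at most $N^{-3}$. By Lemma~\ref{lem:exact}, the total failure probability is then at most $3N^{-2}\le1/N$.

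(i) Return $m/T_i$. By the Chernoff bound for the Gamma distribution, $m=O(\varepsilon^{-2}L)$ suffices.

(ii) Split the samples of a row into $24L$ groups of size $\lceil72L/\varepsilon^2\rceil$, and form the inductive mean of each group. By Lemma~\ref{lem:spread} and the minimality of $\bar x_F$, each has mean squared error at most $(\varepsilon\sigma)^2/36$. It is therefore within $\varepsilon\sigma/3$ of the target with probability at least $3/4$. By Hoeffding's inequality, this holds for more than half of the groups, except with probability $e^{-3L}$. Return a group mean that is within $2\varepsilon\sigma/3$ of more than half of the group means. Such a mean then exists and is within $\varepsilon\sigma$ of the target. Apply Theorem~\ref{thm:sampler} with $m=O(\varepsilon^{-2}L^2)$.

(iii) Proceed in the same way with $\bar x_M(\hat w)$ for each group. Terms of weight zero can be skipped, so we only sort and sum the sampled indices. In the metric $d$ the tolerance is $\varepsilon/\sqrt{2A}$. By Proposition~\ref{prop:mobius}, groups of size $O((1+A)e^{C_0\varrho}\varepsilon^{-2})$ suffice. The factor $1+A$ is absorbed by applying Theorem~\ref{thm:sampler} with $\eta/2$.

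For the last claim, apply (ii) $T$ times with accuracy $\varepsilon'=\varepsilon(2+4\log N)^{1-T}$. By Lemma~\ref{lem:spread}, the maximal errors satisfy $E_{t+1}\le(1+4\log N)E_t+\varepsilon'\sigma$ with $E_0=0$. Hence $E_t\le\varepsilon\sigma$ for $t\le T$.
\end{proof}

\section{Optimality of S-HypeGBMS}

A \emph{data-independent bucket scheme} for a kernel $K$ consists of random finite subsets $Q(x),U_1(y),\dots,U_N(y)$ of a countable set of buckets, jointly measurable in the points and the randomness. A query at $x$ opens the buckets $Q(x)$. The $j$th data point, if located at $y$, is stored in $U_j(y)$, which may be empty. The scheme has \emph{overhead} $\Lambda$ if, for all $x,y,j$:
\begin{enumerate}[label=(S\arabic*)]
\item $\E|Q(x)|\le\Lambda$ and $\E|U_j(y)|\le\Lambda$;
\item $\E|Q(x)\cap U_j(y)|\le\Lambda(K(x,y)+1/N)$;
\item if $M\le N$ and $MK(x,y)\ge1$, then $Q(x)$ intersects $U_1(y)\cup\dots\cup U_M(y)$ with probability at least $1/2$.
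\end{enumerate}
Condition (S2) says that a query of total kernel mass $O(1)$ sees $O(\Lambda)$ entries. Condition (S3) says that it notices a cluster carrying as much weight as its own self-term. Let $\Lambda^*$ be the infimum of the overheads that are achievable in every dimension.

\begin{lemma}\label{lem:heat}
Let $P_t=e^{t\Delta}$ be the heat semigroup on a flat torus with normalized volume $|\cdot|$. For sets $Q,U$ of positive volume, $F(t)=\int1_QP_t1_U$ satisfies
\[
t|F'(t)|\le\sqrt{F\log(|Q|/F)}\,\sqrt{F\log(|U|/F)} .
\]
\end{lemma}
\begin{proof}
For $0<s<t$, put $f_s=P_s1_Q$ and $g_s=P_{t-s}1_U$. Integration by parts gives
\[
F'(t)=-\int\langle\nabla f_s,\nabla g_s\rangle,\qquad
\frac d{ds}\int g_sf_s\log f_s=-\int\frac{g_s}{f_s}\|\nabla f_s\|^2 .
\]
As $s\to0$, $f_s\log f_s\to0$ in $L^1$. Hence, by Jensen's inequality,
\[
\int_0^t\!\!\int\frac{g_s}{f_s}\|\nabla f_s\|^2\,ds=-\int_Uf_t\log f_t\le F\log(|U|/F).
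\]
Symmetrically, $\int_0^t\!\int(f_s/g_s)\|\nabla g_s\|^2\,ds\le F\log(|Q|/F)$. Integrate the formula for $F'(t)$ over $s$ and apply Cauchy--Schwarz.
\end{proof}

\begin{lemma}\label{lem:tradeoff}
Let $\psi$ be continuous and strictly increasing, with $\psi(0)=0$. Suppose the kernel $e^{-\psi(\|u-u'\|)}$ has schemes of overhead $\Lambda$ on $\R^n$ for all $n$. Let $\rho,\tau>0$, $\psi_0=\psi(\rho)$, $\psi_1=\psi(e^\tau\rho)$ and $\ell=\log(4\Lambda)$. If $\psi_1\le\log N$, then
\begin{equation}\label{eq:tradeoff}
\sqrt{(\psi_1-\psi_0-\log4)_+}\le\sqrt\ell\cosh\tau+\sqrt{\ell+\psi_0}\sinh\tau .
\end{equation}
\end{lemma}
\begin{proof}
Let $M=\lceil e^{\psi_0}\rceil$, so that $2\le M\le\min\{N,2e^{\psi_0}\}$, and let $U=U_1\cup\dots\cup U_M$. Restrict the scheme to a large cube and regard the cube as a torus. Let $X$ be uniform, and let $X_t=X+\sqrt{2t}\,g$ modulo the cube, with $g$ standard Gaussian. Then
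\[
F(t):=\E|Q(X)\cap U(X_t)|=\E\sum_z\int1_{Q_z}P_t1_{U_z},
\]
where $Q_z=\{u:z\in Q(u)\}$ and $U_z$ is defined likewise. By (S1), $\E\sum_z|Q_z|\le\Lambda$ and $\E\sum_z|U_z|\le M\Lambda$. By (S3), $F>0$.

Lemma~\ref{lem:heat} bounds the derivative of each term by $\sqrt{|Q_z||U_z|}/t$, so we may differentiate termwise. Summing that lemma with Cauchy--Schwarz and the log-sum inequality shows that $a=\log(\Lambda/F)\ge0$ satisfies
\[
t|a'|\le\sqrt{a(a+\log M)} .
\]
Thus $\sinh^{-1}\sqrt{a/\log M}$ is $\frac12$-Lipschitz in $\log t$. For $t_1=e^{2\tau}t_0$, it follows that
\begin{equation}\label{eq:boost}
\sqrt{a(t_1)}\le\sqrt{a(t_0)}\cosh\tau+\sqrt{a(t_0)+\log M}\sinh\tau .
\end{equation}
Take $0<\rho'<\rho$ and $t_0=\rho'^2/(2n)$. Let the side of the cube tend to infinity, and then let $n\to\infty$. The distances $\|X_{t_0}-X\|$ and $\|X_{t_1}-X\|$ converge in probability to $\rho'$ and $e^\tau\rho'$. Finally let $\rho'\uparrow\rho$. In the limit, (S3) gives $F(t_0)\ge1/2$, and (S2) gives $F(t_1)\le2M\Lambda e^{-\psi_1}$. Substituting into \eqref{eq:boost} proves \eqref{eq:tradeoff}.
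\end{proof}

\begin{theorem}[Optimal overhead of data-independent bucket schemes]\label{thm:lower}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item For each $\eta\in(0,1)$ there is $C_\eta$ such that, whenever $\log N\ge C_\eta A$, the hyperbolic Gaussian kernel satisfies
\[
C_\eta^{-1}e^{(1-\eta)A}\le\Lambda^*\le C_\eta e^{(1+\eta)A}\log^4N .
\]
In particular, $\log\Lambda^*\sim1/(2\kappa\sigma^2)$ when $A/\log\log N\to\infty$ and $A/\log N\to0$.
\item For the Euclidean Gaussian kernel of any bandwidth, $\Lambda^*\ge N^{0.15}$ for large $N$.
\item For the hyperbolic kernel $e^{-d^q}$ with fixed $q>2$, $\log\Lambda^*\ge(\log N)^{1-2/q}$ for large $N$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) For the upper bound, use the buckets of Section~\ref{sec:method} with parameter $\eta/2$, and run the clocks until time one. Proposition~\ref{prop:filter}(c) and \eqref{eq:rate} give (S1) with overhead $O(L^3Re^{\eta A/2})$. Lemma~\ref{lem:pair}(ii) gives (S2). In (S3) we have $d\le D$, so by Lemma~\ref{lem:pair}(i) the probability is at least $(1-N^{-5})(1-e^{-1})>1/2$.

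For the lower bound, restrict a scheme to the horosphere $h=1$, where $\|u-u'\|=2\sinh(d/2)$. Apply Lemma~\ref{lem:tradeoff} at the hyperbolic distances $s$ and $s+2/s$. Then $e^\tau=\sinh(s/2+1/s)/\sinh(s/2)$, so $s\tau\to1$ as $s\to\infty$. By \eqref{eq:tradeoff},
\begin{equation}\label{eq:simple}
e^\tau\sqrt\ell\ge\sqrt{\psi_1-\psi_0}-\sqrt{\psi_0}\sinh\tau-\sqrt{\log4}.
\end{equation}
Here $\psi_0=As^2$ and $\psi_1-\psi_0\ge4A$. For a large $s$ depending only on $\eta$, we obtain $\sqrt\ell\ge(1-\eta/3)\sqrt A-\sqrt{\log4}$. Hence $\ell\ge(1-\eta)A-O_\eta(1)$. The hypothesis $\psi_1\le\log N$ holds if $C_\eta\ge(s+2/s)^2$.

(ii) Take $\psi_1=\log N$, $\psi_0=\frac12\log N$ and $e^\tau=\sqrt2$. With $\ell=\gamma\log N$, inequality \eqref{eq:tradeoff} reads $3\sqrt\gamma+\sqrt{\gamma+1/2}\ge2-o(1)$. This forces $\gamma>0.155$ for large $N$.

(iii) Choose the large root $s$ of $(s+2/s)^q=\log N$. Now $\psi_0=s^q$ and $\psi_1-\psi_0\ge2qs^{q-2}$. By \eqref{eq:simple}, $\sqrt\ell\ge(\sqrt{2q}-1-o(1))s^{q/2-1}$, and $\sqrt{2q}-1>1$.
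\end{proof}

\section{Conclusion \& Future Works}

At fixed negative curvature, bandwidth and accuracy, a Fr\'echet iteration of Gaussian Blurring Mean Shift costs only a polylogarithmic factor more than reading the data, in every dimension. Within data-independent hashing, this fails in flat space and for the kernels $e^{-d^q}$ with $q>2$.

The result is theoretical: the constants depending on $\eta$ are large, and we report no experiments. A practical filter is a natural next step. It also remains open whether data-dependent hashing can lower the exponent $1/(2\kappa\sigma^2)$, and whether the method extends to variable negative curvature.

\appendix
\section{Appendix}

\subsection{Construction of the filter}\label{app:filter}

We use the scalar hash $u\mapsto\lfloor\langle g,u\rangle/w+\theta\rfloor$ of \cite{datar}, with $g$ standard Gaussian, $\theta$ uniform on $[0,1]$ and width $w>0$. Two points at distance $\rho$ receive the same value with probability $\E(1-\rho|g_1|/w)_+$, and
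\begin{equation}\label{eq:scalar}
1-\rho/w\le\E(1-\rho|g_1|/w)_+\le w/(2\rho).
\end{equation}
We also use Rogers' theorem \cite{rogers} that $\R^n$ has lattice coverings by balls of density $e^{o(n)}$. By Stirling's formula, for each $\nu>0$ there are then a dimension $n_0$ and a lattice $\Gamma_0\subset\R^{n_0}$ with covering radius $\sqrt{n_0}$ and covolume at least $(2\pi e)^{n_0/2}e^{-\nu n_0}$.

\begin{proof}[Proof of Proposition~\ref{prop:filter}]
\textbf{Parameters.} Put $\zeta=\eta/20$ and $W=16/\zeta$. Choose $\tau_1\ge1$ with $e^{2\tau_1}/(16\tau_1)\ge2+\log W$. Put $\Theta=e^{2\tau_1}/(2\zeta)\ge1/\zeta$ and $\nu=\zeta/(8\Theta)$, and fix $n_0,\Gamma_0$ as above. These choices depend only on $\eta$. Next set
\[
b=\frac{As^2}{1+\zeta},\qquad A_1=1+(1+\zeta)^3A,\qquad v=\sqrt{2A_1}+\sqrt{2A_1+2b}.
\]
Then
\begin{equation}\label{eq:v}
\frac v2-\frac bv=\sqrt{2A_1},\quad \frac v2+\frac bv=\sqrt{2A_1+2b},\quad
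\max\{8A_1,2b,4As\}\le v^2\le8(A_1+b).
\end{equation}
Let $n$ be the least multiple of $n_0$ with $n\ge\Theta v^2$, so $n=O(B)$. The lattice $\Gamma=\Gamma_0^{n/n_0}$ has covering radius $\sqrt n$. A ball of radius $r$ in $\R^n$ has volume at most $(2\pi er^2/n)^{n/2}$, so
\begin{equation}\label{eq:volume}
\mathrm{vol}(\text{ball of radius }r)/\mathrm{covol}(\Gamma)\le(r^2/n)^{n/2}e^{\nu n}.
\end{equation}

\noindent\textbf{The filter.} Let $\Pi u=Gu+\theta$, where the $n\times(p-1)$ matrix $G$ has independent $\mathcal N(0,v^2/n)$ entries and $\theta$ is uniform on a fundamental domain of $\Gamma$. Let $\gamma(u)$ be a lattice point nearest to $\Pi u$. Independently, let $\chi(u)$ be the vector of independent scalar hashes of widths $We^{j/(8A)}$, for the integers $0\le j\le8A\tau_*$. Define
\begin{align*}
z(u)&=\big(\gamma(u),\ \lceil\|\Pi u-\gamma(u)\|^2\rceil,\ \chi(u)\big),\\
Z(u)&=\big\{(\gamma,k,\chi(u)):\gamma\in\Gamma,\ k\in\{0,\dots,n\},\ \|\Pi u-\gamma\|^2\le k+2b\big\}.
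\end{align*}
Clearly $z(u)\in Z(u)$. At distance $\rho=\|u-u'\|$, the probability that $z(u)\in Z(u')$ factors as $p_1(\rho)p_2(\rho)$, where $p_2(\rho)=\PP(\chi(u)=\chi(u'))$.

The residual $y=\Pi u-\gamma(u)$ is uniform on the Voronoi cell of $\Gamma$ and independent of $\xi=G(u'-u)$. Put $Y=\langle y,\xi\rangle+\|\xi\|^2/2$. Since $\|\Pi u'-\gamma(u)\|^2=\|y\|^2+2Y$,
\[
\PP(Y\le b)\le p_1(\rho)\le\PP(Y\le b+\tfrac12).
\]
Given $y$, the admissible $\xi$ form a ball containing the origin. Thus $p_1$, like $p_2$, is nonincreasing. It suffices to prove (a) at $\rho=1$ and (b) at $\rho=e^\tau$.

\smallskip\noindent\textbf{The scalar hashes.} By \eqref{eq:scalar},
\begin{align}
\log p_2(1)&\ge-\frac2W\sum_{j\ge0}e^{-j/(8A)}\ge-\frac{2(1+8A)}W\ge-1-\zeta A,\label{eq:p2near}\\
\log p_2(e^\tau)&\le-\sum_{j\ge0}\Big(\tau-\log W-\frac j{8A}\Big)_+
\le-4A(\tau-\log W)_+^2\le8A\tau\log W-4A\tau^2.\label{eq:p2far}
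\end{align}
In \eqref{eq:p2far}, every nonzero term corresponds to one of our hashes, because $\tau\le\tau_*$.

\smallskip\noindent\textbf{Proof of (a).} Write $\xi=(v/\sqrt n)(g_1,\dots,g_n)$ in an orthonormal basis whose first vector is $y/\|y\|$. Let $a=(1+2\zeta)\sqrt{2A_1}$, and consider the independent events
\[
\|y\|^2\ge(1-\zeta)n,\qquad \sum_{i\ge2}g_i^2\le n,\qquad -a-1\le g_1\le-a .
\]
By \eqref{eq:volume}, the first fails with probability at most $e^{-\zeta n/2+\nu n}\le e^{-\zeta n/4}\le e^{-2}$. The second has probability at least $1/2$, since the median of a chi-squared variable is below its mean. The third has probability at least $e^{-(a+1)^2/2}/\sqrt{2\pi}$.

We have $\sqrt{1-\zeta}\,(1+2\zeta)\ge1+\zeta$, $v^2/n\le\zeta$ and $(a+1)^2\le8A_1\le2v\sqrt{2A_1}$. On the three events, therefore,
\[
Y\le-(1+\zeta)v\sqrt{2A_1}+\frac{v^2}2+\frac{v^2(a+1)^2}{2n}\le\frac{v^2}2-v\sqrt{2A_1}=b .
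\]
Finally, $(a+1)^2/2\le(1+\zeta)a^2/2+O(1)\le(1+12\zeta)A+O(1)$. Together with \eqref{eq:p2near}, this proves (a).

\smallskip\noindent\textbf{Proof of (b).} Let $V=ve^\tau$, $\lambda\in[0,1]$ and $t=\lambda V^2/n$. A Gaussian integral gives
\[
\E[e^{-\lambda Y}\mid y]=(1+t)^{-n/2}\exp\Big(\frac{\lambda\|y\|^2}2\cdot\frac t{1+t}\Big).
\]
Since $\|y\|^2\le n$ and $t/(1+t)\le\log(1+t)$, Markov's inequality yields
\begin{equation}\label{eq:chernoff}
\log p_1(e^\tau)\le\frac12+\lambda b-\frac{(1-\lambda)n}2\log\Big(1+\frac{\lambda V^2}n\Big).
\end{equation}
Define $\tau_0$ by $v^2e^{2\tau_0}=2\zeta n$, so that $\tau_0\ge\tau_1$.

Suppose first that $\tau\le\tau_0$, that is, $V^2\le2\zeta n$. By $\log(1+t)\ge t-t^2/2$, the right side of \eqref{eq:chernoff} is at most $\frac12-\lambda(V^2/2-b)+(1+\zeta)\lambda^2V^2/2$. The minimizing $\lambda$ lies in $[0,1/2]$ and gives
\[
\log p_1(e^\tau)\le\frac12-\frac{(V/2-b/V)^2}{2(1+\zeta)} .
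\]
By \eqref{eq:v} and Cauchy--Schwarz,
\[
\frac V2+\frac bV=\sqrt{2A_1+2b}\cosh\tau+\sqrt{2A_1}\sinh\tau\ge\sqrt{2b}+2\sqrt{2A_1}\sinh\tau .
\]
Consequently,
\[
\frac12\Big(\frac V2-\frac bV\Big)^2=\frac12\Big(\frac V2+\frac bV\Big)^2-b
\ge4\sqrt{A_1b}\,\tau+4A_1\tau^2\ge4(1+\zeta)A\tau(s+\tau),
\]
which proves (b) in this range.

Now let $\tau>\tau_0$ and take $\lambda=1/2$. By convexity in $\tau$,
\[
\log(1+\zeta e^{2(\tau-\tau_0)})\ge\zeta/2+\zeta(\tau-\tau_0)\ge\zeta\tau/(2\tau_0).
\]
The function $e^{2x}/x$ increases for $x\ge1$. So \eqref{eq:chernoff} and \eqref{eq:v} give
\[
\log p_1(e^\tau)\le\frac12+\frac b2-\frac{e^{2\tau_0}}{16\tau_0}v^2\tau
\le\frac12+\frac b2-(2+\log W)v^2\tau\le\frac12-4As\tau-8A\tau\log W .
\]
Adding \eqref{eq:p2far} completes the proof of (b).

\smallskip\noindent\textbf{Proof of (c).} Average over $\theta$ and apply \eqref{eq:volume} with $r^2=n+2b$. This gives $\E|Z(u)|\le(n+1)e^{b+\nu n}$. Moreover $\nu n\le\nu n_0+\zeta(A_1+b)$, so $b+\nu n\le As^2+\eta A+O(1)$.

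\smallskip\noindent\textbf{Proof of (d).} The vectors $\Pi u$ and $\chi(u)$ cost $O(Bp)$. Since $\Gamma_0$ is fixed, a nearest point in one block is found in time $O(1)$. The points of $\Gamma_0$ in a ball are listed, by scanning a bounding box, in time proportional to one plus their number.

To list $Z(u)$, choose $\gamma$ one block at a time, by depth-first search with squared-distance budget $n+2b$. At each stage, reserve from the budget the squared distances of the remaining blocks to $\Gamma_0$. Every partial choice then extends to an element of $Z(u)$, so each element costs $O(B)$. The membership test is a direct check of the definition.
\end{proof}

\subsection{Sampling the M\"obius weighted mean}\label{app:mobius}

\begin{proof}[Proof of Proposition~\ref{prop:mobius}]
All constants in this proof are absolute, and derivatives are measured in operator norm. Let $\mathrm{th}(a)=\tanh(\|a\|)a/\|a\|$, a smooth map with bounded derivatives up to order three. Write $x_j=\mathrm{th}(a_j)$ with $\|a_j\|\le\varrho/2$, and put $\Phi(y,a)=y\oplus\mathrm{th}(a)$. Then $\bar x_M(w)=y_N$, where
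\[
y_0=0,\qquad y_j=\Phi(y_{j-1},w_ja_j).
\]
For $\|y\|\le1$, the denominator in $\Phi$ is at least $(1-\tanh\|a\|)^2\ge e^{-4\|a\|}$. So the derivatives of $\Phi$ up to order three are bounded by $ce^{c\|a\|}$ for some $c$. As $\Phi(y,0)=y$, integration in $a$ gives
\[
\|D_y\Phi\|\le1+c\|a\|e^{c\|a\|}\le e^{2c\|a\|},\qquad \|D_y^2\Phi\|\le c\|a\|e^{c\|a\|}.
\]
Differentiate the recursion along a segment of the simplex with direction $\dot w$. With $E=e^{O(1+\varrho)}$, the chain rule gives
\begin{align*}
\|\dot y_j\|&\le e^{c\varrho w_j}\|\dot y_{j-1}\|+E|\dot w_j|,\\
\|\ddot y_j\|&\le e^{c\varrho w_j}\|\ddot y_{j-1}\|+E\big(w_j\|\dot y_{j-1}\|^2+|\dot w_j|\,\|\dot y_{j-1}\|+\dot w_j^2\big).
\end{align*}
Since $\sum_jw_j=1$, we get $\|\dot y_N\|\le E'\|\dot w\|_1$ and $\|\ddot y_N\|\le E'\|\dot w\|_1^2$, with $E'=e^{O(1+\varrho)}$.

Let $J_1,\dots,J_k$ be the samples and $\mathbf e_j$ the coordinate vectors. The sequence
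\[
w^{(r)}=(1-r/k)\,w+k^{-1}\sum_{i\le r}\mathbf e_{J_i},\qquad 0\le r\le k,
\]
is a martingale in the simplex from $w$ to $\hat w$. Its increments have $\ell_1$-norm at most $2/k$. Apply Taylor's formula to each increment. The first-order terms are orthogonal martingale differences, so their sum has mean square at most $4E'^2/k$. The remainders sum to at most $2E'/k$ in norm. Hence
\[
\E\|\bar x_M(\hat w)-\bar x_M(w)\|^2\le16E'^2/k .
\]
Finally, $d(y,y\oplus x)=d(0,x)$, so both means lie within distance $\varrho$ of the origin. On that ball, $d$ is at most $2e^\varrho$ times the Euclidean distance.
\end{proof}

\subsection{Cluster assignment}\label{app:components}

\begin{proof}[Proof of Proposition~\ref{prop:components}]
Rescale to $\kappa=1$ and let $k=\lceil5\log_2N\rceil$. Cut the $\log h$ axis into randomly shifted intervals of length $4\delta$. In an interval with top height $h_0$, apply $k$ independent scalar hashes of width $w=8k\delta h_0$ to $u$. Merge the points that share an interval and all $k$ values. Repeat this for $k$ independent rounds.

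Two points within distance $\delta$ share an interval with probability at least $3/4$. In that case $\|u-u'\|\le2\delta h_0$ by \eqref{eq:dist}, and all hashes agree with probability at least $3/4$ by \eqref{eq:scalar}. So the pair is missed in every round with probability at most $2^{-k}$.

Two points in one interval with $\|u-u'\|\le w$ are within distance $8(k+1)\delta$, by a path that crosses at height $h_0$. By \eqref{eq:scalar}, a more distant pair is merged directly in a given round with probability at most $2^{-k}$. The total failure probability is at most $\binom N2k2^{-k}\le1/N$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{fukunaga} K. Fukunaga and L. Hostetler. The estimation of the gradient of a density function, with applications in pattern recognition. \emph{IEEE Trans. Inform. Theory} 21, 1975.
\bibitem{cheng} Y. Cheng. Mean shift, mode seeking, and clustering. \emph{IEEE TPAMI} 17, 1995.
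\bibitem{carreira} M. \'A. Carreira-Perpi\~n\'an. Fast nonparametric clustering with Gaussian blurring mean-shift. \emph{ICML}, 2006.
\bibitem{source} A. Pratihar, A. Seal, S. Das and I. Chattopadhyay. Hyperbolic Gaussian blurring mean shift: a statistical mode-seeking framework for clustering in curved spaces. arXiv:2512.11448, 2025.
\bibitem{feragen} A. Feragen, F. Lauze and S. Hauberg. Geodesic exponential kernels: when curvature and linearity conflict. \emph{CVPR}, 2015.
\bibitem{ckns} M. Charikar, M. Kapralov, N. Nouri and P. Siminelakis. Kernel density estimation through density constrained near neighbor search. \emph{FOCS}, 2020.
\bibitem{fgt} L. Greengard and J. Strain. The fast Gauss transform. \emph{SIAM J. Sci. Stat. Comput.} 12, 1991.
\bibitem{georgescu} B. Georgescu, I. Shimshoni and P. Meer. Mean shift based clustering in high dimensions: a texture classification example. \emph{ICCV}, 2003.
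\bibitem{hbe} M. Charikar and P. Siminelakis. Hashing-based-estimators for kernel density in high dimensions. \emph{FOCS}, 2017.
\bibitem{bakshi} A. Bakshi, P. Indyk, P. Kacham, S. Silwal and S. Zhou. Subquadratic algorithms for kernel matrices via kernel density estimation. \emph{ICLR}, 2023.
\bibitem{bcis} A. Backurs, M. Charikar, P. Indyk and P. Siminelakis. Efficient density evaluation for smooth kernels. \emph{FOCS}, 2018.
\bibitem{ckw} M. Charikar, M. Kapralov and E. Waingarten. A quasi-Monte Carlo data structure for smooth kernel evaluations. \emph{SODA}, 2024.
\bibitem{christiani} T. Christiani. A framework for similarity search with space-time tradeoffs using locality-sensitive filtering. \emph{SODA}, 2017.
\bibitem{alrw} A. Andoni, T. Laarhoven, I. Razenshteyn and E. Waingarten. Optimal hashing-based time-space trade-offs for approximate near neighbors. \emph{SODA}, 2017.
\bibitem{datar} M. Datar, N. Immorlica, P. Indyk and V. Mirrokni. Locality-sensitive hashing scheme based on $p$-stable distributions. \emph{SoCG}, 2004.
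\bibitem{ai} A. Andoni and P. Indyk. Near-optimal hashing algorithms for approximate nearest neighbor in high dimensions. \emph{FOCS}, 2006.
\bibitem{bm} I. Benjamini and Y. Makarychev. Dimension reduction for hyperbolic space. \emph{Proc. Amer. Math. Soc.} 137, 2009.
\bibitem{wu} X. Wu and M. Charikar. Nearest neighbor search for hyperbolic embeddings. arXiv:2009.00836, 2020.
\bibitem{deng} C. Deng, J. Gao, K. Lu, F. Luo and C. Xin. Locality sensitive hashing in hyperbolic space. arXiv:2603.19724, 2026.
\bibitem{owz} R. O'Donnell, Y. Wu and Y. Zhou. Optimal lower bounds for locality-sensitive hashing (except when $q$ is tiny). \emph{ACM Trans. Comput. Theory} 6, 2014.
\bibitem{bgl} D. Bakry, I. Gentil and M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{saglam} M. Sa\u{g}lam. Near log-convexity of measured heat in (discrete) time and consequences. \emph{FOCS}, 2018.
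\bibitem{sturm} K.-T. Sturm. Probability measures on metric spaces of nonpositive curvature. \emph{Contemp. Math.} 338, 2003.
\bibitem{rogers} C. A. Rogers. Lattice coverings of space. \emph{Mathematika} 6, 1959.
\end{thebibliography}

\end{document}
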